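# On Quadratic Convergence and Loss of Strict Complementarity in a Second-Order Corrector Interior Point Algorithm with Powell's Linesearch

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the Primal-Dual Second-Order Corrector (PDSOC) algorithm for Linear Programming (LP), started at a strictly feasible point, with Powell's $\sigma\beta$ linesearch and with centring parameters proportional to the duality gap. This linesearch then prescribes no fixed neighbourhood of the central path. We prove that the iterates nevertheless converge, either Q-quadratically to a strictly complementary solution or linearly to a solution that is not strictly complementary. If the linesearch parameter satisfies $\beta\ge1/4$, the first alternative always holds, without any nondegeneracy assumption. For every sufficiently small $\beta$, we construct a problem and a starting point for which the second one holds. The corrector causes this failure: without it, convergence is quadratic for every $\beta\in(0,1)$.

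## 1 Introduction

The PDSOC algorithm searches along a parabola formed from the direction of the standard Primal-Dual (PD) path-following method and a corrector. Its framework is due to Zhang and Zhang [17]. Cartis [2] analysed it with two linesearches. The $\gamma$ procedure keeps each product $x_is_i$ above a fixed fraction $\gamma$ of the average product $\mu$. The $\sigma\beta$ procedure, proposed by M. J. D. Powell, only prevents a product from decreasing below $\beta\sigma\mu$, where $\sigma$ is the centring parameter.

When the centring parameters decrease to a positive limit, both procedures produce strictly complementary limit points [2]. When $\sigma$ is proportional to $\mu$, Cartis proved convergence to a strictly complementary solution for the $\gamma$ procedure, extending a theorem of Tapia, Zhang and Ye [12]. She left convergence open for the $\sigma\beta$ procedure, because it no longer enforces a positive lower bound on the ratios $x_is_i/\mu$.

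The corrector is multiplied by the square of the stepsize in order to limit its influence. We ask whether this suffices: *can the scaled corrector still change the kind of solution that is found, and the order of convergence?* For Powell's linesearch with $\sigma$ proportional to $\mu$, and a strictly feasible start, the answer depends on $\beta$.

* For every $\beta\in(0,1)$ the iterates converge to a solution, which settles the case left open in [2]. Convergence is Q-quadratic if the limit is strictly complementary, and linear otherwise (Theorem 4.5).
* For $\beta\ge1/4$ the limit is always strictly complementary. The same is true for all $\beta$ if the corrector is omitted (Theorem 4.5).
* For every sufficiently small $\beta$, there are a problem and a starting point for which the corrector leads the iterates to a solution that is not strictly complementary (Theorem 5.3).

We also show that with the $\gamma$ procedure, the same centring parameters may give only linear convergence (Proposition 6.1).

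For the PD algorithm, Zhang, Tapia and Dennis [16] obtained quadratic convergence under nondegeneracy. Their results for degenerate problems, like those of [12] and the strict complementarity theorem of Güler and Ye [4], assume a lower bound on $x_is_i/\mu$. Quadratic convergence on degenerate problems is known for other algorithms, notably the Mizuno–Todd–Ye method [8, 15] and Tütüncü's potential-reduction method [14]. In Theorem 4.5 the lower bound on $x_is_i/\mu$ is a conclusion. We know of no earlier example in which a corrector destroys strict complementarity.

Some of our techniques have precedents. The relabelling into large and small variables is that of Bonnans and Gonzaga [1], and components of size $\sqrt\mu$ are familiar from degenerate complementarity problems [9]. Our example rests on a symmetric zigzag, as does Mascarenhas's example for affine scaling [7]. We prescribe a cycle first and recover the data from a Gram matrix, in the spirit of [3].

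Section 2 collects the theory that we need, and Section 3 describes the algorithm. Section 4 proves the convergence theorem. Sections 5 and 6 contain the two examples, and Section 7 concludes.

## 2 Some LP theory and auxiliary results

We consider the problems
$$\min\ c^\top x\quad\text{subject to}\quad Ax=b,\ x\ge0,\tag{P}$$
$$\max\ b^\top y\quad\text{subject to}\quad A^\top y+s=c,\ s\ge0,\tag{D}$$
with $x,s\in\mathbb R^n$. We assume the **IPM conditions**: $A$ has full row rank, and there is a *strictly feasible* point $w=(x,y,s)$, that is, a feasible one with $x,s>0$. We write $\mu=x^\top s/n$ and $e=(1,\dots,1)^\top$. Products and quotients of vectors are componentwise, and a scalar in a vector equation stands for that multiple of $e$.

Fix a strictly complementary solution $w^\dagger$, so that $x^\dagger+s^\dagger>0$. Relabel the variables by
$$(p_i,r_i):=(x_i,s_i)\ \text{ if }x_i^\dagger>0,\qquad (p_i,r_i):=(s_i,x_i)\ \text{ otherwise}.$$
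Thus $p^\dagger>0$ and $r^\dagger=0$. Directions are relabelled in the same way.

**Lemma 2.1** *There are a subspace $L\subseteq\mathbb R^n$ and a skew-symmetric matrix $G$ such that $A\,dx=0$ and $ds\in\operatorname{range}A^\top$ hold if and only if $dr\in L^\perp$ and $dp-G\,dr\in L$.*

**Proof.** These directions $(dp,dr)$ form an $n$-dimensional space $\mathcal V$, on which $dp^\top dr=0$. Let $L:=\{dp:(dp,0)\in\mathcal V\}$. By polarisation, the image of $\mathcal V$ under $(dp,dr)\mapsto dr$ lies in $L^\perp$, and a dimension count shows that it equals $L^\perp$. For $dr\in L^\perp$, let $G\,dr$ be the unique $dp\in L^\perp$ with $(dp,dr)\in\mathcal V$, and let $G$ vanish on $L$. Then $u^\top Gu=0$ for all $u$. □

At a strictly feasible point put $z:=r/\mu$. Lemma 2.1 and $p^\top z=n$ give
$$z\in L^\perp,\qquad p-p^\dagger-\mu Gz\in L,\qquad (p^\dagger)^\top z=n.\tag{2.1}$$
Hence $z$ is bounded. If $w^0$ is strictly feasible, then $p$ is bounded for $\mu\le\mu^0$, because $x^\top s^0+s^\top x^0=n(\mu+\mu^0)$.

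We use three known results.

**(H)** [6] The distance from a point to a fixed nonempty polyhedron is at most a constant times its violation of the defining constraints. In particular, let $W$ be a subspace and $I$ an index set. The distance from $u$ to the vectors of $W$ supported in $I$ is $O(\operatorname{dist}(u,W)+\|u_{I^c}\|)$.

**(S)** [11, 13] The projectors onto a fixed subspace that are orthogonal for the inner products $u^\top Du'$, with $D$ positive diagonal, have Euclidean norms bounded independently of $D$.

**(M)** [5, Section 5] Let a smooth map, not necessarily invertible, have a fixed point. Let $\mathcal E$ be the invariant subspace of its derivative there that belongs to the eigenvalues of modulus less than one. Then a $C^1$ manifold through the fixed point, tangent to $\mathcal E$, consists of points whose orbits converge to it. Sufficiently near the fixed point, these orbits stay in any prescribed neighbourhood of it.

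## 3 The PDSOC algorithm

### 3.1 Description of the algorithm and its stepsize procedures

We usually omit the iteration number $k$. Quantities at the next iterate carry a superscript $+$, and $\Delta u:=u^+-u$.

At a strictly feasible iterate $w$, the directions $dw$ and $dw^c$ satisfy the homogeneous equality constraints of (P) and (D), together with
$$s\,dx+x\,ds=\sigma\mu-xs,\qquad s\,dx^c+x\,ds^c=-dx\,ds.$$
The next iterate lies on the arc
$$w(\theta):=w+\theta\,dw+\omega\theta^2dw^c .$$
Here $\omega=1$ gives the PDSOC algorithm. We carry along the PD algorithm [10], which has $\omega=0$, for comparison. In both cases $\mu(\theta)=\lambda\mu$, where
$$\lambda:=1-\theta+\theta\sigma .$$

**The $\sigma\beta$ procedure** has a parameter $\beta\in(0,1)$. Its stepsize is the largest $\bar\theta\in(0,1]$ such that
$$x_i(\theta)s_i(\theta)\ge\min(x_is_i,\ \beta\sigma\mu)\quad\text{for all }i\text{ and all }\theta\in[0,\bar\theta].\tag{3.1}$$

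**The $\gamma$ procedure** replaces the right-hand side of (3.1) by $\gamma\mu(\theta)$, where $\gamma\in(0,1)$ and $x^0s^0\ge\gamma\mu^0$.

We denote the resulting algorithms by PDSOC$^{\sigma\beta}$, PD$^{\sigma\beta}$ and PDSOC$^\gamma$, and run them without a termination test. Throughout,
$$\sigma^k=\kappa\mu^k,\quad k\ge0,\qquad\text{where }\kappa>0\text{ and }\kappa\mu^0<1.\tag{3.2}$$
Since the $\sigma\beta$ procedure accepts any strictly feasible start, Section 4 also covers centring parameters that satisfy (3.2) only from some iteration onwards.

### 3.2 The iteration in relative terms

Define
$$v:=pz=\frac{xs}{\mu},\qquad t:=\frac\sigma v,\qquad T:=\max_it_i .$$
The mean of $v$ is one, so $\sigma\le T$ and $\sigma\le nt_i$ for all $i$. We describe the directions by
$$a:=\frac{dp}p,\qquad f:=1+\frac{dr}r,\qquad \tilde a:=\frac{dp^c}p-a,\qquad \tilde f:=\frac{dr^c}r .$$
Their defining equations become
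$$a+f=t,\qquad \tilde a+\tilde f=-af,\tag{3.3}$$
$$zf,\ z\tilde f\in L^\perp,\qquad pa-\mu G(zf-z)\in L,\qquad p(a+\tilde a)-\mu G(z\tilde f)\in L.\tag{3.4}$$
Along the arc,
$$\frac{p(\theta)}p=1+\theta a+\omega\theta^2(a+\tilde a),\qquad \frac{r(\theta)}r=1-\theta+\theta f+\omega\theta^2\tilde f.\tag{3.5}$$
Let $g(\theta)$ be the product of these two vectors. Then (3.1) reads $g_i(\theta)\ge\min(1,\beta t_i)$. At the accepted stepsize,
$$\frac{\Delta p}p=\theta a+\omega\theta^2(a+\tilde a),\qquad \frac{\Delta z}z=\frac{\theta(f-\sigma)+\omega\theta^2\tilde f}\lambda.\tag{3.6}$$

## 4 Convergence of the PDSOC$^{\sigma\beta}$ algorithm

In this section the IPM conditions and (3.2) hold, the $\sigma\beta$ procedure is used, and $\omega\in\{0,1\}$. Constants, including those in $O(\cdot)$ and $\Theta(\cdot)$, may depend on the problem, the parameters and the starting point, but not on $k$. Four lemmas lead to Theorem 4.5. The first needs no lower bound on $v$.

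**Lemma 4.1** *The following statements hold.*

*(a) $T^+\le\lambda^2\max(T,1/\beta)$. In particular, $T$ is bounded.*

*(b) Each of $a_i,f_i,\tilde a_i,\tilde f_i$ is $O(\sqrt{t_iT})$, and $pa$ and $p\tilde a$ lie within $O(\mu)$ of $L$.*

*(c) The stepsizes are bounded away from zero, and $\lambda\le\bar\lambda$ for a constant $\bar\lambda<1$. For large $k$, $T\le\bar\lambda^2/\beta$.*

**Proof.** Part (a) follows from $t=\kappa\mu^2/(xs)$ and (3.1).

For (b), use the inner product $\langle u,u'\rangle_v:=\sum_i v_iu_iu_i'$. By (3.4) and skew-symmetry, $\langle a,f\rangle_v=-\mu(zf)^\top Gz$. Since $z$ is bounded and $1/v_i\le T/\sigma$, we have $\|zf\|=O(\sqrt{T/\sigma})\|f\|_v$. Also $\|t\|_v^2\le n\sigma T$. Hence (3.2) and (3.3) give
$$\|a\|_v^2+\|f\|_v^2\le n\sigma T+O(\sqrt{\sigma T})\,\|f\|_v .$$
Both norms are therefore $O(\sqrt{\sigma T})$. Division by $\sqrt{v_i}=\sqrt{\sigma/t_i}$ bounds $a_i$ and $f_i$.

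The vectors $a+\tilde a$ and $\tilde f$ are $v$-orthogonal. Their sum $a(1-f)$ has norm $O(\sqrt{\sigma T})$, because $f$ is bounded. This bounds $\tilde a_i$ and $\tilde f_i$. The last assertion of (b) now follows from (3.4).

By (b) and (3.5), there is a constant $C$ with
$$g_i(\theta)\ge1-\theta+\theta t_i-CT\theta^2,\qquad0\le\theta\le1.\tag{4.1}$$
Let $m_i:=\min(1,\beta t_i)$, so that $t_i-m_i\ge(1-\beta)m_i$. For $\theta\le1/2$ we obtain
$$g_i(\theta)-m_i\ge\theta(1-m_i)+\theta(t_i-m_i)-CT\theta^2\ge\theta(1-\beta)-CT\theta^2 .$$
Thus the stepsizes are bounded away from zero. The rest of (c) follows from $\lambda\le1-\theta(1-\sigma^0)$ and (a). □

The next lemma shows that once $T$ is small, Powell's linesearch keeps the iterates in a fixed wide neighbourhood, although it does not prescribe one.

**Lemma 4.2** *Suppose that $\inf_kT^k=0$. Then $w^k$ converges to a strictly complementary solution $w^*$, and*
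$$\inf_{i,k}v_i^k>0,\qquad\mu^{k+1}=\Theta((\mu^k)^2),\qquad\|w^k-w^*\|=\Theta(\mu^k).$$

**Proof.** *Step 1: convergence.* By (4.1), condition (3.1) holds for $0\le\theta\le1-(C+1)T$. Hence the accepted stepsize satisfies
$$1-\theta=O(T),\qquad\sigma\le\lambda=O(T).\tag{4.2}$$
Lemma 4.1(a) gives $T^+=O(T^2)$. Since $T$ takes arbitrarily small values, $\sum_kT^k<\infty$. From $p^+=p(1+O(T))$ we deduce $p\to\bar p>0$. As $r\to0$ and $A$ has full row rank, $w$ tends to a strictly complementary solution. By (2.1), $\bar p^\top z=n$.

*Step 2: the motion of $z$.* Put
$$\alpha:=\frac\sigma\lambda,\qquad\eta':=\frac{zf}\sigma,\qquad\eta'':=\frac{z\tilde f}\sigma,\qquad\eta:=\theta\eta'+\omega\theta^2\eta''.$$
Then $\eta',\eta''\in L^\perp$ and $z^+=(1-\theta\alpha)z+\alpha\eta$. By (3.3) and Lemma 4.1(b), there are bounded vectors $h',h''$ such that
$$\frac{1-p\eta'}z=\frac{pa}\sigma\in L+h',\qquad-\frac pz(a\eta'+\eta'')=\frac{p\tilde a}\sigma\in L+h''.\tag{4.3}$$
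So $\eta'$ and $\eta''$ are the projections onto $L^\perp$, with weights $p/z$, of $(1-zh')/p$ and $-a\eta'-zh''/p$, respectively. By (S), first $\eta'$ and then $\eta''$ is bounded. It also follows from (4.3) that $(\theta-\omega\theta^2pa\eta'-p\eta)/z$ is at bounded distance from $L$.

Let $I$ be a nonempty proper index set. By (H), there is $\varphi\in L^\perp$ with $\varphi_I=z_I$ and $\|\varphi\|=O(\|z_I\|)$. Take its inner product with the preceding vector, and use $\theta\to1$, $a\to0$ and $p\to\bar p$. This gives
$$\sum_{i\in I}\bar p_i\eta_i=|I|+o(1)+O\Big(\|z_I\|\big/\min_{i\notin I}z_i\Big).\tag{4.4}$$

*Step 3: a lower bound on $z$.* Let $u:=\bar pz$. For large $k$, condition (3.1) gives $v^+\ge\beta\alpha$. Hence, for some constant $B$ and all large $k$,
$$u_i^+\ge\beta\alpha/2,\qquad|\Delta u_i|\le B\alpha .$$
Let $S_j$ be the sum of the $j$ smallest components of $u$. We prove by downward induction on $j$ that $\inf_kS_j>0$. To begin, $S_n=n$.

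Suppose that $S_{j+1}\ge n\delta>0$ for all $k$. Let $I$ index the $j$ smallest components, so that the others are at least $\delta$. By (4.4), there is a positive $\epsilon\le\min(\delta/4,1/2)$ such that, for large $k$, $S_j\le\epsilon$ implies $\sum_{I}\bar p_i\eta_i\ge1/2$. Put $\alpha_0:=\epsilon/(2nB)$. There are three cases.

* If $\alpha\ge\alpha_0$, then $S_j^+\ge\beta\alpha_0/2$.
* If $\alpha<\alpha_0$ and $S_j>\epsilon$, then each component moves by at most $\epsilon/(2n)$, so $S_j^+\ge\epsilon/2$.
* If $\alpha<\alpha_0$ and $S_j\le\epsilon$, then $I$ also indexes the $j$ smallest components of $u^+$. Hence $S_j^+\ge S_j+\alpha(1/2-S_j)\ge S_j$.

Thus $S_j^+\ge\min(S_j,\epsilon/2,\beta\alpha_0/2)$ for large $k$, which completes the induction.

The case $j=1$ bounds $z$ and $v$ away from zero. Hence $T=O(\sigma)$, and (4.2) gives $\lambda=\Theta(\mu)$. Finally, summing $\Delta p=O(\mu)$ gives $p-\bar p=O(\mu)$, while $\|r\|=\Theta(\mu)$. □

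We turn to the case in which $T$ never becomes small.

**Lemma 4.3** *Suppose that $\inf_kT^k>0$. Then $\lambda$ is bounded away from zero. Moreover, there are vectors $\bar p\in p^\dagger+L$ and $\bar z\in L^\perp$, and a partition $(J,K)$ of the indices with $J\ne\emptyset$, such that*
$$p-\bar p=O(\sqrt\mu),\qquad z-\bar z=O(\sqrt\mu),\qquad\bar p_K,\bar z_K>0,\qquad\bar p_J=\bar z_J=0 .$$
*For $i\in J$, both $p_i$ and $z_i$ are $\Theta(\sqrt\mu)$.*

**Proof.** *Step 1: the partition.* The bound on $\lambda$ follows from Lemma 4.1(a). By (3.6), $\Delta p_i/p_i$ and $\Delta z_i/z_i$ are then $O(\sqrt{t_i})$, so $t_i^+=\lambda t_i(1+O(\sqrt{t_i}))$ when $t_i$ is small. Therefore each $t_i$ either tends to zero geometrically or stays bounded away from zero. Let $K$ and $J$ contain the indices of the first and second kind, respectively. Then $J\neq\emptyset$, and $v_i=\Theta(\mu)$ on $J$.

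For $i\in K$ the series $\sum_k\sqrt{t_i^k}$ converges, so $p_i$ and $z_i$ have positive limits $p_i^\infty$ and $z_i^\infty$. Consequently $t_i=O(\mu)$. Since $\mu$ decreases geometrically, $p_i-p_i^\infty$ and $z_i-z_i^\infty$ are $O(\sqrt\mu)$. Also $\sum_Kp_i^\infty z_i^\infty=n$.

Consider the polyhedra
$$\mathcal P:=\{p'\ge0:\ p'-p^\dagger\in L,\ p'_K=p_K^\infty\},$$
$$\mathcal Z:=\{z'\ge0:\ z'\in L^\perp,\ (p^\dagger)^\top z'=n,\ z'_K=z_K^\infty\}.$$
They contain the limit points of $p$ and $z$, respectively. Choose $\bar p\in\mathcal P$ and $\bar z\in\mathcal Z$ with maximal supports. From $\bar p^\top\bar z=n$ we get $\bar p_J\bar z_J=0$. So $J$ splits into the set $J_1$ where $\bar z_i>0$, the set $J_2$ where $\bar p_i>0$, and a remainder.

By (H) and (2.1), $p$ and $z$ lie within $O(\sqrt\mu)$ of $\mathcal P$ and $\mathcal Z$. Hence
$$p_i=O(\sqrt\mu)\ \text{ on }J\setminus J_2,\qquad z_i=O(\sqrt\mu)\ \text{ on }J\setminus J_1.\tag{4.5}$$
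Further, (2.1) gives $(p-\bar p)^\top(z-\bar z)=O(\mu)$, which implies $\sum_J(p_i\bar z_i+\bar p_iz_i)=O(\mu)$. Thus $p_i=O(\mu)$ on $J_1$ and $z_i=O(\mu)$ on $J_2$. It remains to prove that $J_1$ and $J_2$ are empty.

*Step 2: $J_1$ is empty.* If $\varphi\in L^\perp$ is supported in $J_1$, then $\varphi^\top\bar p=0$, so $\varphi^\top p=\mu\varphi^\top Gz$ on every iteration. With (3.4), this gives
$$\varphi^\top\big(p(1+a)/\mu\big)=\varphi^\top G(zf),\qquad\varphi^\top\Delta(p/\mu)=\varphi^\top G\,\Delta z .$$
The vectors $zf$ and $\Delta z$ are bounded, lie in $L^\perp$, and are $O(\sqrt\mu)$ outside $J_1$. By (H), each is within $O(\sqrt\mu)$ of such a $\varphi$. Since $G$ is skew-symmetric,
$$\sum_{J_1}\frac{v_i}\mu(1+a_i)f_i=O(\sqrt\mu),\qquad\sum_{J_1}\Delta(p_i/\mu)\,\Delta z_i=O(\sqrt\mu).\tag{4.6}$$
By (3.3) and (3.5), the relative increments of $p/\mu$ and $z$ add up to
$$\frac{p^+}{\lambda p}+\frac{r^+}{\lambda r}-2=\frac{\theta(1+t-2\sigma)+\omega\theta^2\big(t-(1+a)f\big)}\lambda .$$
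For $V_1:=\sum_{J_1}v_i/\mu$, equations (4.6) therefore yield
$$\Delta V_1\ge(\theta/\lambda)(1-2\sigma)V_1-O(\sqrt\mu).$$
If $J_1\ne\emptyset$, then $V_1=\Theta(1)$, while $\Delta V_1$ eventually exceeds a positive constant. This is impossible.

*Step 3: $J_2$ is empty.* The vectors $pa$, $p\tilde a$ and $\Delta p$ lie within $O(\mu)$ of $L$ and are $O(\sqrt\mu)$ outside $J_2$. By (H), each is within $O(\sqrt\mu)$ of a vector of $L$ supported in $J_2$. The vectors $z$, $zf$ and $z^+$ lie in $L^\perp$ and are $O(\mu)$ on $J_2$. Hence the sums over $J_2$ of $v_ia_i$, $v_i\tilde a_i$, $v_ia_if_i$ and $z_i^+\Delta p_i$ are all $O(\mu^{3/2})$.

For $V_2:=\sum_{J_2}v_i$, equations (3.3) and (3.6) give
$$\Delta V_2=\sum_{J_2}(z_i^+\Delta p_i+p_i\Delta z_i)=\theta\sigma|J_2|/\lambda+O(\mu^{3/2}).$$
If $J_2\ne\emptyset$, then $V_2$ is positive and eventually increasing, although it tends to zero. So $J_2=\emptyset$. The lemma now follows from (4.5) and $v_J=\Theta(\mu)$. □

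The last lemma is the only place where the value of $\beta$ and the presence of the corrector matter.

**Lemma 4.4** *If $\beta\ge1/4$ or $\omega=0$, then $\inf_kT^k=0$.*

**Proof.** Otherwise Lemma 4.3 applies. For vectors indexed by $K$, define
$$\langle u,u'\rangle:=\sum_K\bar p_i\bar z_iu_iu_i',\qquad U:=\frac{p_K}{\bar p_K}-\frac{z_K}{\bar z_K}=O(\sqrt\mu).$$
Let $(a_*,f_*)$ be either $(a,f)$ or $(\tilde a,\tilde f)$. The vectors $pa_*$ and $p-\bar p$ lie within $O(\mu)$ of $L$. The vectors $z-\bar z$ and $zf_*$ lie in $L^\perp$ and are $O(\sqrt\mu)$. Therefore
$$(pa_*)^\top(z-\bar z)+(p-\bar p)^\top(zf_*)=O(\mu^{3/2}).$$
The indices in $J$ contribute $\sum_Jv_i(a_*+f_*)_i$. On $K$ we have $a_*=O(\sqrt\mu)$ and, by (3.3), $f_*=-a_*+O(\mu)$. So the indices in $K$ contribute $-\langle U,a_*\rangle+O(\mu^{3/2})$. Using (3.3) and $a_if_i\le t_i^2/4$, we obtain
$$\langle U,a\rangle=\sigma|J|+O(\mu^{3/2}),\qquad\langle U,\tilde a\rangle\ge-\frac\sigma4\sum_Jt_i-O(\mu^{3/2}).$$
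By (3.6), on $K$,
$$\Delta U=\theta(1+1/\lambda)(a+\omega\theta\tilde a)+\omega\theta^2a+O(\mu).$$
It follows that
$$\Delta\langle U,U\rangle\ge2\langle U,\Delta U\rangle\ge2\theta\Big(1+\frac1\lambda\Big)\sigma\sum_J\Big(1-\frac{\omega\theta t_i}4\Big)-O(\mu^{3/2}).$$
By Lemma 4.1(c) and the hypothesis, each term of the sum is at least $1-\bar\lambda^2$ for large $k$. Thus $\langle U,U\rangle$ is eventually strictly increasing, which contradicts $U\to0$. □

**Theorem 4.5** *Let (P) and (D) satisfy the IPM conditions, and let $\beta\in(0,1)$. Apply the PDSOC$^{\sigma\beta}$ algorithm from any strictly feasible point, with centring parameters (3.2). Then $w^k$ converges to a solution $w^*$, and exactly one of the following holds.*

**(Q)** *The solution $w^*$ is strictly complementary, $\inf_{i,k}x_i^ks_i^k/\mu^k>0$, and*
$$\mu^{k+1}=\Theta((\mu^k)^2),\qquad\|w^{k+1}-w^*\|=\Theta(\|w^k-w^*\|^2).$$

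**(L)** *The solution $w^*$ is not strictly complementary, the ratios $\mu^{k+1}/\mu^k$ stay in a compact subinterval of $(0,1)$, and $\|w^k-w^*\|=\Theta(\sqrt{\mu^k})$.*

*If $\beta\ge1/4$, then (Q) holds. For the PD$^{\sigma\beta}$ algorithm, (Q) holds for every $\beta\in(0,1)$.*

**Proof.** If $\inf_kT^k=0$, Lemma 4.2 gives (Q). Otherwise Lemmas 4.1(c) and 4.3 give (L), because $r=O(\mu)$ and $x_i^*=s_i^*=0$ for $i\in J$. Lemma 4.4 gives the last two assertions. □

## 5 An example of the loss of strict complementarity

We now show that (L) occurs, so $\omega=1$ from here on. Lemma 4.3 suggests dividing the components of $p$ and $z$ in $J$ by $\sqrt\mu$. Subsection 5.1 shows that a cycle of the limiting rescaled iteration yields an LP example, and Subsection 5.2 constructs such a cycle.

### 5.1 A reduced iteration

Let $M$ be a symmetric positive definite $d\times d$ matrix. For positive $P,Z\in\mathbb R^d$, solve the nonsingular linear systems
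$$\hat X=M\hat Y,\quad Z\hat X+P\hat Y=\kappa;\qquad\tilde X=M\tilde Y,\quad Z\tilde X+P\tilde Y=-\hat X\hat Y,\tag{5.1}$$
and set
$$P(\theta):=P+\theta\hat X+\theta^2(\hat X+\tilde X),\qquad Z(\theta):=(1-\theta)Z+\theta\hat Y+\theta^2\tilde Y.\tag{5.2}$$
We call $(P,Z)$ *regular with stepsize* $\vartheta\in(0,1)$ if $P_i(\theta)Z_i(\theta)>\beta\kappa$ for all $i$ and all $\theta\in[0,\vartheta]$, with exactly one exception: for one index, equality holds at $\theta=\vartheta$, with negative derivative. The *successor* of $(P,Z)$ is then
$$\big((1-\vartheta)^{-1/2}P(\vartheta),\ (1-\vartheta)^{-3/2}Z(\vartheta)\big).$$

**Lemma 5.1** *Suppose that two points, both regular with stepsize $\vartheta$, are successors of each other. Then there are an LP with $3d$ variables satisfying the IPM conditions, and a strictly feasible start, for which the PDSOC$^{\sigma\beta}$ algorithm with (3.2) satisfies (L).*

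**Proof.** Let $H:=(3M)^{1/2}$. Take $c=0$, variables $x=(x_J,x_+,x_-)\in\mathbb R^{3d}$, and the independent constraints
$$x_J=H(x_+-e),\qquad x_++x_-=2e .$$
Their null space is $L=\{(H\zeta,\zeta,-\zeta):\zeta\in\mathbb R^d\}$.

Consider states $(P,Z,\psi,\varepsilon)$, where $P,Z,\psi\in\mathbb R^d$ are positive and $e^\top\psi=3d/2$. For small $\varepsilon>0$, the formulae
$$x_J=\varepsilon P,\quad x_\pm=e\pm\varepsilon H^{-1}P,\quad z_J=\varepsilon Z,\quad z_\pm=\psi\mp\tfrac12\varepsilon HZ,\quad s=\varepsilon^2z$$
parametrise strictly feasible points with $\mu=\varepsilon^2$. In particular the IPM conditions hold, $p=x$ and $G=0$.

Write the $J$ blocks of $pa$, $zf$, $p\tilde a$ and $z\tilde f$ as $\varepsilon\hat X$, $\varepsilon\hat Y$, $\varepsilon\tilde X$ and $\varepsilon\tilde Y$. On $J$, equations (3.3) are the second and fourth equations of (5.1). On the other blocks,
$$(pa)_\pm=\pm\varepsilon H^{-1}\hat X,\qquad(zf)_\pm=\frac{\kappa\varepsilon^2-z_\pm(pa)_\pm}{x_\pm}.$$
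Hence $zf\in L^\perp$ is equivalent to
$$H\hat Y=\operatorname{diag}\Big(\frac{z_+}{x_+}+\frac{z_-}{x_-}\Big)H^{-1}\hat X-\varepsilon\kappa\Big(\frac1{x_+}-\frac1{x_-}\Big).$$
The same calculation applies to the corrector, with $\kappa\varepsilon^2$ replaced by $-(pa)_\pm(zf)_\pm$, which is $\varepsilon^2$ times an analytic function. At $\varepsilon=0$ and $\psi=3e/2$, these systems reduce to (5.1). The scaled directions are therefore analytic near the two states $\Omega$ and $\Omega'$ that the cycle defines with these values of $\varepsilon$ and $\psi$.

Near these states, (3.1) on $J$ reads $P(\theta)Z(\theta)\ge\beta\kappa$. On the other blocks, $x(\theta)s(\theta)/\mu=(1-\theta)\psi+O(\varepsilon)$, so (3.1) is inactive for $\theta\le(1+\vartheta)/2$. By regularity, the stepsize is a simple root of one polynomial, and is analytic in the state.

One iteration is thus given by a map $\Phi$, analytic near $\Omega$ and $\Omega'$, with
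$$P^+=\lambda^{-1/2}P(\theta),\quad Z^+=\lambda^{-3/2}Z(\theta),\quad\psi^+=\psi+O(\varepsilon),\quad\varepsilon^+=\lambda^{1/2}\varepsilon,$$
where $\lambda=1-\theta+\theta\kappa\varepsilon^2$. This map exchanges $\Omega$ and $\Omega'$.

At the fixed point $\Omega$ of $\Phi\circ\Phi$, the coordinate $\varepsilon$ is a left eigenvector of the derivative, with eigenvalue $1-\vartheta\in(0,1)$. It therefore does not vanish on the subspace $\mathcal E$ of (M). So there are states with arbitrarily small $\varepsilon>0$ whose orbits stay near the cycle and converge to it. Along such an orbit $x_J\to0$ and $s\to0$. The limit is not strictly complementary, so (L) holds. □

### 5.2 Construction of a cycle

**Lemma 5.2** *There are $d$ and $\beta_0>0$ such that, for every $\beta\in(0,\beta_0)$, the hypothesis of Lemma 5.1 holds for some $M$, $\kappa$ and $\vartheta$.*

**Proof.** All coordinates but one will be grouped in pairs, and an iteration will exchange the two members of each pair. For $u\in\mathbb R^d$, let $u'$ be the result of this exchange, and put
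$$\bar u:=(u+u')/2,\qquad\delta u:=(u'-u)/2 .$$
We use the same notation for the scalars belonging to one pair.

*Step 1: the equations.* For $\vartheta\in[0,1)$ and $\lambda=1-\vartheta$, define
$$X^c:=\sqrt\lambda\,P'-P-(1+\vartheta)X,\qquad Y^c:=\lambda^{3/2}Z'-\lambda Z-Y,\tag{5.3}$$
and consider the equations
$$ZX+PY=1,\qquad ZX^c+PY^c=-XY.\tag{5.4}$$
Suppose that they hold for some $\vartheta>0$, and that $M$ maps $Y,Y',Y^c,(Y^c)'$ to $X,X',X^c,(X^c)'$. Then (5.1), with $\kappa=1/\vartheta$, has the solution
$$(\hat X,\hat Y)=(X,Y)/\vartheta,\qquad(\tilde X,\tilde Y)=(X^c,Y^c)/\vartheta^2,$$
and likewise at $(P',Z')$. By (5.3), the stepsize $\vartheta$ exchanges $(P,Z)$ and $(P',Z')$.

We first work at $\vartheta=0$, where (5.4) becomes
$$ZX+PY=1,\qquad XY=1-Z(P'-P)-P(Z'-Z).\tag{5.5}$$
In terms of $\tau=\theta/\vartheta$, the arcs (5.2) become
$$(1-\tau^2)P+\tau^2P'+\tau(1-\tau)X,\qquad(1-\tau^2)Z+\tau^2Z'+\tau(1-\tau)Y.\tag{5.6}$$
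Call a pair *admissible* if both of its members satisfy (5.5), have $ZX\ne PY$, and have arcs (5.6) that are positive on $[0,1]$. The condition $ZX\ne PY$ says that the Jacobian of (5.5) with respect to $(X,Y)$ is nonsingular. To a pair we attach the matrices
$$E:=\begin{pmatrix}\bar P+2\bar X\\ \bar X\end{pmatrix}\begin{pmatrix}\bar Z&\bar Y\end{pmatrix},\qquad F:=\begin{pmatrix}\delta P\\ \delta X\end{pmatrix}\begin{pmatrix}\delta Z&\delta Y\end{pmatrix}.$$
We shall obtain $M$ by making the totals of $E$ and of $F$ symmetric and positive definite.

*Step 2: three building blocks.*

(i) The values
$$(P,Z,X,Y)=\big(0,1,1,\tfrac{22}{25}\big),\qquad(P',Z',X',Y')=\big(\tfrac3{25},1,\tfrac{21}{25},\tfrac43\big)$$
satisfy (5.5) for both members, with nonsingular Jacobians. Increase $P$ and $Z'$ slightly, and continue $X,Y,X',Y'$ by the implicit function theorem. All eight numbers are then positive, so the pair is admissible. So is its mirror image, obtained by $P\leftrightarrow Z$ and $X\leftrightarrow Y$. These two pairs together contribute
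$$F=\begin{pmatrix}Q&C\\C&W\end{pmatrix},\qquad E_{22}=W_0,\qquad E_{12}-E_{21}=2W_0,$$
where
$$Q:=2\,\delta P\,\delta Z>0,\quad C:=\delta P\,\delta Y+\delta X\,\delta Z,\quad W:=2\,\delta X\,\delta Y,\quad W_0:=2\bar X\bar Y .$$
Before the perturbation, $(\delta P,\delta Z,\delta X,\delta Y)=(\frac3{50},0,-\frac2{25},\frac{17}{75})$, $C=\frac{17}{1250}$ and $W_0>2$. For a sufficiently small perturbation we therefore have
$$\xi_0:=C+\tfrac32Q>0,\qquad\ell_0:=W_0-3\xi_0>0,$$
$$W+3C+\tfrac94Q=2\big(\delta X+\tfrac32\delta P\big)\big(\delta Y+\tfrac32\delta Z\big)>0.\tag{5.7}$$

(ii) Given $h\in(1,3)$ and $\chi>0$, choose $0<P<Z$ with $(Z-P)^2=h$ and $PZ=\nu:=h/(4\chi)$. Let $\pi_1,\pi_2$ be the roots of $\pi^2-\pi+\nu(1-h)=0$, in either order. One root exceeds $1$ and the other is negative. Set
$$P'=Z,\quad Z'=P,\qquad\frac XP=\frac{X'}{P'}=\frac{\pi_1}\nu,\qquad\frac YZ=\frac{Y'}{Z'}=\frac{\pi_2}\nu .$$
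Then (5.5) holds, with $XY=X'Y'=1-h$. Both ratios $\pi_j/\nu$ exceed $1-h>-2$, which makes the arcs (5.6) positive. So the pair is admissible. Using $\bar P^2=\nu(1+\chi)$ and $(\delta P)^2=\nu\chi$, we find
$$E=(1+\chi)\begin{pmatrix}\nu+2\pi_1&\pi_2+2-2h\\ \pi_1&1-h\end{pmatrix},\qquad F=\begin{pmatrix}-h/4&-\pi_2\chi\\-\pi_1\chi&(h-1)\chi\end{pmatrix}.\tag{5.8}$$

(iii) The unpaired coordinate has $P=Z=\rho\in(0,1/2)$, $X+Y=1/\rho$ and $XY=1$. It satisfies (5.5) with $X\ne Y$. We count it as half of a pair with equal members. It has $F=0$, and its $E$ is bounded independently of $\rho$. The product of its arcs (5.6) is
$$\rho^2+\tau(1-\tau)+\tau^2(1-\tau)^2.\tag{5.9}$$

*Step 3: assembling the blocks.* Let $(\xi,\ell)$ range over the rectangle $|\xi-\xi_0|\le\epsilon$, $|\ell-\ell_0|\le3\epsilon$, where $\epsilon>0$ is small, and let $N$ be a large integer. We take the following coordinates:

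* $N$ copies of pair (i), and $N$ copies of its mirror image;
* pair (ii) with $h=5/2$, $\chi=N\xi$ and $\pi_1>0$;
* pair (ii) with $h=5/2$, $\chi=N\xi_0$ and $\pi_2>0$;
* pair (ii) with $h=2$ and $\pi_1=N\ell$, so that $\nu=N\ell(N\ell-1)$ and $\chi=O(N^{-2})$;
* coordinate (iii).

When $h=5/2$, the roots are $1+O(1/N)$ and $O(1/N)$. By (5.8), the totals, again denoted by $E$ and $F$, satisfy
$$\frac FN=\begin{pmatrix}Q&C-\xi_0\\C-\xi&W+\frac32(\xi+\xi_0)\end{pmatrix}+O(1/N),$$
$$\frac{E_{12}-E_{21}}N=2(\ell_0-\ell)-4(\xi-\xi_0)+O(1/N),\qquad\frac{E_{22}}N=\ell_0-\tfrac32(\xi-\xi_0)+O(1/N),$$
$$E_{11}=N^2\ell^2+O(N),\qquad E_{12},E_{21}=O(N),$$
uniformly in $\xi$, $\ell$ and $\rho$. At $\xi=\xi_0$, the leading matrix in $F/N$ has determinant $Q(W+3C+\frac94Q)$, which is positive by (5.7).

We can therefore fix $\epsilon$, and then $N$, so that the following strict conditions hold.

(A) Throughout the rectangle, $E$ and $F$ have positive diagonal entries and positive determinants.

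(B) The difference $F_{12}-F_{21}$ has opposite signs on the two sides $\xi=\xi_0\pm\epsilon$. The difference $E_{12}-E_{21}$ has opposite signs on the two sides $\ell=\ell_0\pm3\epsilon$.

This fixes $d$. By compactness, we can now fix $\rho$ so that the product of the arcs (5.6) of every paired coordinate exceeds $2\rho^2$, for all $\tau\in[0,1]$ and throughout the rectangle.

*Step 4: the matrix $M$.* Keep $P$ and $Z$ unchanged. For small $\vartheta>0$, the implicit function theorem continues $(X,Y)$ to a solution of (5.4), continuously in $(\vartheta,\xi,\ell)$. Form the $d\times4$ matrices
$$\mathbf X:=\big[\bar P+(1+\sqrt\lambda)\bar X,\ \ \bar X,\ \ \delta P+(1-\sqrt\lambda)\delta X,\ \ \delta X\big],\qquad\mathbf Y:=\big[\lambda\bar Z,\ \ \bar Y,\ \ \lambda\,\delta Z,\ \ \delta Y\big].$$
Half-sums are orthogonal to half-differences, so $\mathbf X^\top\mathbf Y$ is block diagonal. Its two blocks tend uniformly to $2E$ and $2F$ as $\vartheta\to0$. Thus (A) and (B) hold for these blocks whenever $\vartheta$ is small enough.

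By (B) and the Poincaré–Miranda theorem, both blocks are symmetric at some point of the rectangle. By (A), $\mathbf X^\top\mathbf Y$ is positive definite there. At this point let
$$M:=\mathbf X(\mathbf X^\top\mathbf Y)^{-1}\mathbf X^\top+\Pi,$$
where $\Pi$ is the orthogonal projector onto the null space of $\mathbf Y^\top$. This matrix is symmetric and positive semidefinite, and $M\mathbf Y=\mathbf X$. If $u^\top Mu=0$, then $u\in\operatorname{range}\mathbf Y$ and $\mathbf X^\top u=0$, so $u=0$. Hence $M$ is positive definite.

By (5.3), the half-sum of $X+X^c$ is $-(1-\sqrt\lambda)$ times the first column of $\mathbf X$, and its half-difference is $-(1+\sqrt\lambda)$ times the third column. The same holds for $Y+Y^c$ and $\mathbf Y$. So $M$ has the mapping properties required in Step 1.

*Step 5: regularity.* Put $\beta:=\vartheta(1-\vartheta)^2\rho^2$, so that $\beta\kappa=\lambda^2\rho^2$. As $\vartheta\to0$, the products $P_i(\tau\vartheta)Z_i(\tau\vartheta)$ converge in $C^1[0,1]$ to the products of the arcs (5.6), uniformly on the rectangle. For small $\vartheta$, those of the paired coordinates therefore exceed $\beta\kappa$.

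The product of coordinate (iii) equals $\rho^2>\beta\kappa$ at $\tau=0$, and exactly $\beta\kappa$ at $\tau=1$. By (5.9), it increases near $\tau=0$, has negative derivative near $\tau=1$, and exceeds $\rho^2$ in between. Hence $(P,Z)$ and $(P',Z')$ are regular with stepsize $\vartheta$.

Finally, as $\vartheta$ ranges over all sufficiently small positive numbers, $\beta$ covers an interval $(0,\beta_0)$. □

**Theorem 5.3** *There are $n$ and $\beta_0>0$ with the following property. For every $\beta\in(0,\beta_0)$ and every $\kappa>0$, there are an LP with $n$ variables satisfying the IPM conditions, and a strictly feasible start, from which the PDSOC$^{\sigma\beta}$ algorithm with (3.2) converges linearly to a solution that is not strictly complementary. With the same start and parameters, the PD$^{\sigma\beta}$ algorithm converges Q-quadratically to a strictly complementary solution.*

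**Proof.** Lemmas 5.1 and 5.2 give the first assertion for one value of $\kappa$. Since $c=0$, we may multiply $(y^0,s^0)$ by any positive constant and divide $\kappa$ by it, without changing the primal iterates. This gives every value of $\kappa$. The second assertion follows from Theorem 4.5. □

The zero objective is only a convenience. Append a variable $x_0\ge0$ of unit cost that occurs in no equation, and start it at $\mu^0$. Then $s_0=1$ and $x_0(\theta)=\mu(\theta)$ on every iteration. This variable never restricts the stepsize, and the other components of the iterates are unchanged.

## 6 An example of linear convergence of the PDSOC$^\gamma$ algorithm

With the $\gamma$ procedure and (3.2), the limit is always strictly complementary [2, Theorem 5.7]. The following example shows that this does not bring the quadratic rate of Theorem 4.5.

**Proposition 6.1** *For every $\gamma\in(0,1)$ and $\kappa>0$, there are an LP satisfying the IPM conditions and a start for which the PDSOC$^\gamma$ algorithm with (3.2) has $\mu^{k+1}\ge\mu^k/2$ for all $k$.*

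**Proof.** For large $n$, choose $\bar v$ with mean one, with $\bar v_1=\gamma<\bar v_i$ for $i>1$, and with $\nu:=\|1/\bar v-1\|_{\bar v}>40/\gamma$. Let $e_1$ be the first unit vector, and put
$$l:=(1/\bar v-1)/\nu+e_1-(\gamma/n)e .$$
Then $\bar v^\top l=0$, $l_1\ge1/2$, $\|l\|_{\bar v}\le2$ and $e^\top l\ge\nu$.

Take $c=0$, a matrix $A$ of full row rank with null space $L=\operatorname{span}\{l\}$, and $b=Ae$. Start at $x=e$ and $s=\mu^0\bar v$. Here $G=0$, so $a$ and $\tilde a$ are the $v$-orthogonal projections of $t$ and $-af$ onto the span of $l/p$. In particular $v_1a_1/\sigma$ is a continuous function of $(p,z)$, and at $(e,\bar v)$ it equals $\gamma l_1e^\top l/\|l\|_{\bar v}^2>5$.

In a small neighbourhood of $(e,\bar v)$ we have $a,f=O(\sigma)$ and $\tilde a,\tilde f=O(\sigma^2)$. By (3.5),
$$\frac{x_i(\theta)s_i(\theta)-\gamma\mu(\theta)}\mu=(1-\theta)(v_i-\gamma)+\theta\sigma(1-\gamma)-\theta^3\big(v_ia_i+O(\sigma^2)\big).$$
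Suppose that $v_1=\gamma$ and that $\sigma$ is small. For $i>1$ this expression is positive on $[0,1/2]$. For $i=1$ it first becomes negative at a point of $(0,1/2)$ that is bounded away from zero.

Hence $v_1^+=\gamma$, the factor $\lambda$ is at least $1/2$ and bounded away from one, and $(p,z)$ moves by $O(\sigma)$. The total motion is $O(\sigma^0)$. For small $\mu^0$, the iterates therefore stay in the neighbourhood, and the argument applies on every iteration. □

## 7 Conclusions

With a strictly feasible start and centring parameters proportional to the duality gap, the PDSOC algorithm with Powell's linesearch always converges. For $\beta\ge1/4$ it stays in a wide neighbourhood of the central path and converges Q-quadratically, even on degenerate problems, whereas the $\gamma$ procedure may be only linear. For small $\beta$, the corrector can destroy both the quadratic rate and strict complementarity, despite being scaled by the square of the stepsize.

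We do not claim that the constant $1/4$ is sharp, or that the starting points leading to (L) form a set of positive measure. Our constants depend on the problem and the start, so the results give no polynomial complexity bound.
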